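# *Deadline-Free Recursion over Time Can Be Eliminated from Reactive Rules, at Ackermannian Cost*

Claude

*Autonomous unpublished manuscript*

**Abstract**

The language LPS combines reactive rules with logic programs that define composite events. Its kernel KELPS omits the logic programs, and Kowalski and Sadri observed that it can imitate them with infinitely many rules. We determine the cost of using finitely many rules when the programs are *elastic*. These are function-free definite programs whose clauses may order times and impose minimum delays, but set no deadlines and introduce no new objects of an infinite sort. Recursion and arity are unrestricted, and the reactive rules themselves may contain deadlines.

We prove that unfolding an elastic program to a computable, Ackermannian depth preserves both the models and the reactive models. For finite object sorts and difference constraints, one can therefore decide whether an agent can make the rules true against all external events, and whether it can do so reactively. Both problems are Ackermann-complete, and no translation into KELPS with finite sorts and difference constraints has primitive recursive size. Allowing one deadline in the clauses makes solvability undecidable. The proofs also show that containment of Datalog programs over finite labelled linear orders, without successor, is Ackermann-complete.

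## 1 Introduction

Many agent and database languages use rules in two ways. Reactive rules say what must be done when something happens. Definitions say what counts as a complex event or a complex plan. The language LPS (Kowalski and Sadri 2015) gives both a logical reading. Its definitions are logic programs, and its computations try to generate a model of the reactive rules.

Kowalski and Sadri (2016) remove the logic programs, call the remaining language KELPS, and characterize the *reactive* models that its operational semantics generates. They note that a rule with recursively defined events can be imitated by infinitely many KELPS rules, and they leave the extension of their results to LPS for future work. This raises two questions. How much do the logic programs really add? And, in their presence, can one tell whether the rules can be made true, reactively or otherwise?

Figure 1 illustrates the first question. The actions are *offer* and *decline*, and the other primitive events are external. A deal can involve any number of rejected offers.

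| | |
|---|---|
| Reactive rule: | *enquires(C, T)* → [*deal(C, T1, T2)* ∧ *T* < *T1* ≤ *T*+3] ∨ [*decline(C, T3)* ∧ *T* < *T3*] |
| Logic program: | *deal(C, T1, T2)* ← *offer(C, T1)* ∧ *accepts(C, T2)* ∧ *T1* < *T2* |
| | *deal(C, T1, T4)* ← *offer(C, T1)* ∧ *rejects(C, T2)* ∧ *deal(C, T3, T4)* ∧ *T1* < *T2* < *T3* < *T4* |

Fig. 1: A Reactive Rule with a Recursive Plan.

The recursive clause does not affect truth, because the first offer and the final acceptance already satisfy the first clause. It does affect reactivity, because it is the only justification for an offer made after time *T*+3. But one use of the clause is enough to justify any such offer.

We show that a bounded amount of recursion suffices for every elastic program, and we determine how the bound grows. The mere existence of a bound is a consequence of Higman's lemma (Section 6.2). Our main contributions are an explicit Ackermannian bound and a matching lower bound. The lower bound is surprising because an elastic program cannot say that two events are consecutive. Nevertheless, two reactive rules and $O(k)$ elastic clauses can force a history whose length is Ackermannian in $k$, and can define an exact successor relation along it.

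Sections 2 and 3 present the language and its semantics. Section 4 gives the translation into KELPS, and Section 5 gives its cost and its limits. Sections 6 and 7 discuss related and future work. The full proofs are in the Appendix.

## 2 LPS with Elastic Programs

### 2.1 *Vocabulary*

Times are natural numbers. There are finitely many *object sorts*. Each is a non-empty set of constants, which may be infinite. There are no function symbols on objects.

*Fluent* and *event* atoms have object arguments and one time argument, the *timestamp*. Events are either *external events* or *actions*. A set ***Aux*** of ground atoms defines the time-independent predicates, including equality of objects. It also defines the *temporal constraints*, whose arguments are times.

A *condition* is a first-order formula built from fluent, event and time-independent atoms, in which only objects are quantified and all timestamps are the same variable. Every condition is assigned such a timestamp, even if all its atoms are time-independent. We split top-level conjunctions, so an action atom occurring as a conjunct is a condition in its own right.

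A *difference constraint* has the form $T+c\le T'$, where $c$ is an integer. It is a *delay* if $c\ge0$, and a *deadline* if $c<0$. Thus $T\le T'$ and $T<T'$ are delays, whereas $T'\le T+3$ is a deadline.

*Composite* atoms have any number of object arguments and time arguments.

### 2.2 *Frameworks*

***Definition.*** A *body* is a finite conjunction of conditions, temporal constraints and composite atoms, in which all time arguments are variables. A *clause* has the form *head* ← *body*, where *head* is a composite atom whose arguments are distinct variables. A *program* is a finite set of clauses. It is *elastic* if, in every clause:

- every temporal constraint is a delay, and
- every object variable that is free in the body occurs in the head or has a finite sort.

Requiring distinct head variables loses nothing, since equalities can be put in the body.

***Definition.*** A *reactive rule* has the form $\mathit{antecedent}\to D_1\lor\dots\lor D_n$, where the antecedent and the $D_i$ are bodies. Free variables of the antecedent are universally quantified. The other free variables are existentially quantified in the consequent. If $n=0$, the consequent is *false*.

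***Definition.*** A *framework* consists of a finite set ***R*** of reactive rules, a program ***L***, the set ***Aux***, an initial state $S_0$ and a causal theory ***C***. As in KELPS, ***C*** specifies the fluents initiated and terminated by each set of events. It also contains first-order preconditions $C_{pre}$, which relate the events at each time to the state and events one time earlier. A framework is:

- *elastic* if ***L*** is elastic;
- *flat* if it has no composite predicates;
- *finite* if its object sorts, time-independent facts and causal theory are finite and given explicitly, and all its temporal constraints are difference constraints.

Elasticity places no restriction on ***R***.

KELPS frameworks are flat. They also obey side conditions, for example that consequents do not precede antecedents. Our proofs do not need these. The translation in Section 4 only selects antecedents and disjuncts from the infinite unfolding of ***R***, so it satisfies the side conditions whenever that unfolding does.

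## 3 The Model-theoretic Semantics

A *history* is a sequence $ev_1,ev_2,\dots$ of sets of events. Together with $S_0$ and ***C***, it determines a sequence of states. The timestamped events and fluents, together with ***Aux***, form an *interpretation* ***I***.

### 3.1 *Derivations and models*

***Definition.*** A *derivation* $\Delta$ of a ground composite atom is a finite tree of ground instances of clauses, all of whose temporal constraints are true. The atom is the head of the root. Each node has one child for each composite atom in its body, and that atom is the head of the child. The *height* of $\Delta$ is the number of nodes on a longest branch. We write $\mathit{cond}(\Delta)$ for the set of ground conditions in $\Delta$.

A composite atom is true in ***I*** if it has a derivation whose conditions are all true in ***I***. This is the usual least-model semantics. The interpretation ***I*** is a *model* of the framework if it makes ***R*** and $C_{pre}$ true.

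### 3.2 *Reactive models*

Take a ground instance of a body whose constraints are true, and choose a derivation for each of its composite atoms. The set of all conditions in the body and in these derivations is an *expansion* of the instance.

***Definition.*** An action $\alpha$ with timestamp $t$ is *supported* in ***I*** if there are a ground instance of a rule, an expansion $A$ of its antecedent, an expansion $B$ of one of its disjuncts, and a time $u\le t$, such that:

1. all conditions in $A$ have timestamps before $u$ and are true in ***I***;
2. all conditions in $B$ with timestamps before $u$ are true in ***I***;
3. $\alpha\in B$.

A model is *reactive* if all its actions are supported.

For flat frameworks, this restates the definition of Kowalski and Sadri (2016), with $u$ separating the earlier part of a plan from the rest. All our proofs also work if one requires $u=t$.

### 3.3 *The computational task*

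***Definition.*** An *agent* maps each finite history $ev_1,\dots,ev_i$ to the set of actions in $ev_{i+1}$. It *solves the computational task* if every sequence of sets of external events leads to a model. It solves the task *reactively* if all these models are reactive.

Without external events, the task is solvable exactly when a model exists, and reactively solvable exactly when a reactive model exists.

## 4 Unfolding LPS into KELPS

To *unfold* a body, replace a composite atom by the body of a clause for its predicate, substituting the arguments and renaming the other variables apart. Repeat until no composite atom remains. The *height* of the unfolding is the greatest nesting depth of these replacements.

***Definition.*** The set $\boldsymbol R_h$ contains one flat rule for each rule of ***R*** and each unfolding of its antecedent of height at most $h$. Its consequent is the disjunction of all unfoldings of the original disjuncts of height at most $h$. The original variables keep their quantifiers.

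Up to renaming, $\boldsymbol R_h$ is finite.

**Notation.** The fast-growing functions are

$$F_0(x)=x+1,\qquad F_{j+1}(x)=F_j^{\,x+1}(x),\qquad F_\omega(x)=F_{x+1}(x),$$

where the superscript denotes iteration. Each $F_j$ is primitive recursive. The Ackermannian function $F_\omega$ eventually exceeds every primitive recursive function. The size of a program includes the lists of its finite sorts.

***Theorem 1.* Short derivations.** From an elastic program one can compute, in elementary time, a number $m$ such that the following holds for $h=F_m(m)$. For every derivation $\Delta$, there is a derivation $\Delta'$ of the same atom, of height at most $h$, with $\mathit{cond}(\Delta')\subseteq\mathit{cond}(\Delta)$. Moreover, any one prescribed member of $\mathit{cond}(\Delta)$ can be kept in $\mathit{cond}(\Delta')$.

**Proof Sketch:** Divide the times used by $\Delta$ into blocks. Replace each block by a dense order in which the same combinations of conditions recur densely. The enlarged structure has few kinds of tuples, so the atom has a short derivation there. If every original block is rich enough, this derivation can be copied back. Otherwise some block splits into boundedly many pieces with fewer combinations each, and we repeat.

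***Theorem 2.* Elimination of logic programs.** For an elastic framework, let $h$ be as in Theorem 1. Replacing ***R*** by $\boldsymbol R_h$ and deleting ***L*** gives a flat framework with the same models and the same reactive models.

Theorem 2 allows infinite object sorts, quantified conditions, and arbitrary temporal constraints in ***R***.

One common case has a much smaller bound. An *interval program* is an elastic program in which every composite predicate has exactly two time arguments, and the constraints of each clause imply $T_1\le T\le T_2$ for every time variable $T$ of the clause, where $T_1,T_2$ are the times of its head. The program in Figure 1 is of this kind.

***Theorem 3.* Interval programs.** For interval programs, Theorems 1 and 2 hold with $h$ bounded by an elementary function of the size of the program.

## 5 The Cost of Elimination and the Complexity of the Task

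The class **Ackermann** consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Completeness refers to primitive recursive many-one reductions (Schmitz 2016).

***Theorem 4.* The computational task.** For finite elastic frameworks, solvability and reactive solvability are both Ackermann-complete. In either case, a finite-state agent can be computed whenever a solution exists. Hardness holds with no objects, fluents or external events, with two reactive rules, and with at most two arguments per composite predicate.

In particular, one can decide whether restricting the agent to reactive behaviour makes a given solvable, finite elastic framework unsolvable.

The next theorem applies to every translation into finite flat frameworks, whether or not it works by unfolding.

***Theorem 5.* Succinctness.** There are finite elastic frameworks $K_k$, with two rules and $O(k)$ clauses of bounded length, with the following property. Suppose that each $K'_k$ is a finite flat framework whose models, after any additional predicates are erased, are exactly those of $K_k$. Then the size of $K'_k$ is not bounded by any primitive recursive function of $k$.

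Both lower bounds use the program in Figure 2. Its actions are $b,a_1,\dots,a_k$. The expression *three(U, X, V)* abbreviates $b(U)\land b(X)\land b(V)\land U<X<V$. Clauses (3)–(8) are included for $1\le j\le k$.

| | |
|---|---|
| (1) | $\mathit{first}(U)\leftarrow\mathit{three}(U,X,V)$ |
| | $\mathit{seg}_k(U,X)\leftarrow\mathit{three}(U,X,V)$ |
| | $\mathit{seg}_k(X,V)\leftarrow\mathit{three}(U,X,V)$ |
| (2) | $\mathit{over}\leftarrow\mathit{three}(U,X,V)\land b(W)\land V<W$ |
| (3) | $\mathit{left}_j(P,X)\leftarrow\mathit{seg}_j(X,Y)\land\mathit{first}(P)$ |
| (4) | $\mathit{left}_j(P',Z')\leftarrow\mathit{seg}_j(X,Y)\land\mathit{left}_j(P,Z)\land\mathit{seg}_0(P,P')\land a_j(Z')\land X\le Z<Z'<Y$ |
| (5) | $\mathit{right}_j(X,Y)\leftarrow\mathit{seg}_j(X,Y)$ |
| (6) | $\mathit{right}_j(P,Z)\leftarrow\mathit{seg}_j(X,Y)\land\mathit{right}_j(P',Z')\land\mathit{seg}_0(P,P')\land a_j(Z)\land X<Z<Z'\le Y$ |
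| (7) | $\mathit{seg}_{j-1}(Z,Z')\leftarrow\mathit{seg}_j(X,Y)\land\mathit{left}_j(P,Z)\land\mathit{right}_j(P,Z')\land X\le Z<Z'\le Y$ |
| (8) | $\mathit{over}\leftarrow\mathit{seg}_j(X,Y)\land\mathit{left}_j(X,Z)\land a_j(W)\land X\le Z<W<Y$ |
| (9) | $\mathit{path}(X)\leftarrow\mathit{first}(X)$ |
| | $\mathit{path}(Y)\leftarrow\mathit{path}(X)\land\mathit{seg}_0(X,Y)$ |
| | $\mathit{done}\leftarrow\mathit{three}(U,X,V)\land\mathit{path}(V)$ |

Fig. 2: The Elastic Program $\boldsymbol L_k$.

**Proof Sketch of the lower bounds:** The predicate $\mathit{seg}_0$ acts as a successor relation, and the part already constructed acts as a ruler. Suppose that a $\mathit{seg}_j$ segment starts $n$ ruler steps from the beginning. Clause (8) derives *over* if the segment contains more than $n$ occurrences of $a_j$, and a reactive rule forbids *over*.

Now suppose that at least $r$ occurrences lie at or before $Z$, and at least $n-r$ lie at or after $Z'$. Then none can lie between them. In this way clause (7) recognizes consecutive occurrences from lower bounds alone. The segment splits into $n+1$ segments of the next lower level, each of which lengthens the ruler for the next. This is the recursion defining $F_j$.

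The restriction to delays cannot be relaxed by admitting any one deadline.

***Theorem 6.* Deadlines in clauses.** Fix $c\ge1$, and allow the constraint $T'\le T+c$ in clauses, in addition to delays. Then solvability of finite frameworks is undecidable, even without objects, fluents or external events. Moreover, some such framework has no finite flat framework with the same models.

The restriction on object variables is also needed for Theorem 1. Without it, a program can define reachability in a graph over an infinite sort, and shortest derivations have unbounded height.

The proofs have a consequence for databases. A *labelled order* is a linear order with finitely many unary predicates, called *labels*. An *order program* is a Datalog program, without constants or negation, whose input predicates are labels, $<$ and $\le$.

***Theorem 7.* Datalog containment.** Given two order programs with nullary goals, it is Ackermann-complete to decide whether the second goal holds in every finite labelled order in which the first holds. Hardness holds for predicates of arity at most two.

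## 6 Related Work

### 6.1 *KELPS and LPS*

The notions of reactive model and computational task, and the infinite unfolding of LPS, come from Kowalski and Sadri (2016). Their example is a grammar whose words occupy consecutive times, so it falls outside the elastic class. Broda et al. (2022) translate KELPS with a bounded time horizon into answer set programming, and use the translation to obtain non-reactive behaviours. Theorem 4 concerns unbounded time, recursive definitions and adversarial external events. Once the recursion has been removed, its upper bound uses the theorem of Büchi and Landweber (1969).

### 6.2 *Datalog and order constraints*

Over arbitrary databases, containment and boundedness of Datalog are undecidable (Shmueli 1993; Gaifman et al. 1993). Kanellakis et al. (1995) evaluate Datalog over dense orders by means of finitely many order types, an idea used in our Lemma 1. Revesz (1993) gives a terminating evaluation for integer gap-order constraints, which correspond to delays. Grohe and Schwandtner (2009) prove that Datalog is uniformly bounded on unlabelled linear orders, and that nonemptiness there is EXPTIME-complete. Schwandtner (2008) also treats coloured orders.

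Higman's lemma (1952) implies that a property of finite words preserved by inserting letters has finitely many minimal instances. The existence of some bound in Theorem 1 follows from this. Van der Meyden (1997) applies such reasoning to queries about linearly ordered data. We know of no earlier matching bounds for recursion over labelled orders, or for the containment problem in Theorem 7.

### 6.3 *Grammars and hierarchical planning*

Van Leeuwen (1978) computes subword closures of context-free languages. Hierarchical task network planning is undecidable in general (Erol et al. 1996), but becomes decidable when extra actions may be inserted (Geier and Bercher 2011). Theorem 3 uses the same kind of argument, which removes a repeated symbol from a branch of a derivation. Theorem 5 shows that no primitive recursive bound of this kind extends to all elastic programs.

### 6.4 *Ackermannian bounds*

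Testing a monotone property on an infinite limit object is the idea of Valk and Jantzen (1985). Our splitting of blocks is the arch factorization of Hébrard (1991). Our estimate of the number of splits is a standard estimate for controlled lexicographic descent (Figueira et al. 2011).

Building long rulers from short ones goes back to Stockmeyer (1974). Schnoebelen (2010) uses a budget to force exact behaviour from unreliable counters. Figure 2 is in this tradition, but has to obtain exactness with neither counters nor a successor relation.

## 7 Conclusions and Future Work

Elastic logic programs can be removed from reactive rules without changing the models or the reactive models. What they contribute is succinctness, and for finite frameworks the gain is Ackermannian. The computational task remains decidable in that setting, and deadlines inside clauses destroy this property.

We have not determined the exact complexity of the task for interval programs, which is the most important case for practice. Lemma 1 holds for every linear order, but our treatment of numerical delays uses discrete time. It would be interesting to know the cost of elimination for numerical delays in real time.

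## References

Broda, K., Sadri, F. and Butler, S. 2022. Reactive answer set programming. *Theory and Practice of Logic Programming* 22. arXiv:2109.10633.

Büchi, J. R. and Landweber, L. H. 1969. Solving sequential conditions by finite-state strategies. *Transactions of the AMS* 138.

Dantsin, E., Eiter, T., Gottlob, G. and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33.

Erol, K., Hendler, J. and Nau, D. 1996. Complexity results for HTN planning. *Annals of Mathematics and Artificial Intelligence* 18.

Figueira, D., Figueira, S., Schmitz, S. and Schnoebelen, P. 2011. Ackermannian and primitive-recursive bounds with Dickson's lemma. *LICS*.

Gaifman, H., Mairson, H., Sagiv, Y. and Vardi, M. 1993. Undecidable optimization problems for database logic programs. *Journal of the ACM* 40.

Geier, T. and Bercher, P. 2011. On the decidability of HTN planning with task insertion. *IJCAI*.

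Grohe, M. and Schwandtner, G. 2009. The complexity of Datalog on linear orders. *Logical Methods in Computer Science* 5.

Hébrard, J.-J. 1991. An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theoretical Computer Science* 82.

Higman, G. 1952. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2.

Kanellakis, P., Kuper, G. and Revesz, P. 1995. Constraint query languages. *Journal of Computer and System Sciences* 51.

Kowalski, R. and Sadri, F. 2015. Reactive computing as model generation. *New Generation Computing* 33.

Kowalski, R. and Sadri, F. 2016. Programming in logic without logic programming. *Theory and Practice of Logic Programming* 16.

Revesz, P. 1993. A closed-form evaluation for Datalog queries with integer (gap)-order constraints. *Theoretical Computer Science* 116.

Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8.

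Schnoebelen, P. 2010. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*.

Schwandtner, G. 2008. *Datalog on Infinite Structures*. PhD thesis, Humboldt-Universität zu Berlin.

Shmueli, O. 1993. Equivalence of Datalog queries is undecidable. *Journal of Logic Programming* 15.

Stockmeyer, L. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT.

Thomas, W. 1997. Languages, automata, and logic. In *Handbook of Formal Languages*, vol. 3. Springer.

Valk, R. and Jantzen, M. 1985. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Informatica* 21.

van der Meyden, R. 1997. The complexity of querying indefinite data about linearly ordered domains. *Journal of Computer and System Sciences* 54.

van Leeuwen, J. 1978. Effective constructions in well-partially-ordered free monoids. *Discrete Mathematics* 21.

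# Appendix

We use the standard facts that $F_j(x)$ is monotone in $j$ and $x$, that $F_2(x)\ge2^x$, that $F_j(0)=1$ and $F_j(1)\ge j+2$, and that $F_j(F_j(x))\le F_{j+1}(x)$ for $x\ge1$.

In a labelled order, the *letter* of a point is its set of labels. A derivation *in* the order is one whose label atoms and comparisons are all true. An *embedding* is a strictly increasing map that preserves letters. An embedding of the points of a derivation carries it to a derivation with the same tree.

The proof of Theorem 1 uses Lemma 1.

***Lemma 1.*** Let $n\ge2$ bound the number of defined predicates of an order program, their arities, and the numbers of variables and body atoms in each clause. Consider a labelled order with at most $q\le n$ distinct letters. Every atom derivable in it has a derivation in it of height at most $F_{2q+4}(2n+1)$.

***Proof.*** Let $A$ be the atom. Restrict the order to the points of one derivation of $A$, obtaining a finite word $w$.

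We maintain a partition of $w$ into consecutive *pieces*. Each piece is either a *pin*, which is a single point, or a *block*, which is a non-empty interval. We also maintain a *budget* $s\ge2n+1$, which bounds the number of pieces. Initially the pins are the arguments of $A$, the blocks are the maximal remaining intervals, and $s=2n+1$. Put

$$d(s)=s^{3s+1},\qquad N(s)=s^{d(s)+1},\qquad g(s)=s+2N(s).$$

Since $s\ge5$, we have $\log_2\log_2 g(s)\le4s^2\le2^{2^s}$. Hence $d(s)\le g(s)\le F_2^{\,4}(s)\le F_3(s)$.

**Step 1. A short derivation in a larger order.** Form an order $w^*$ by keeping the pins and replacing each block by a copy of the rationals. Label this copy with exactly the letters of the block, so that each is dense in it. The word $w$ embeds in $w^*$ with the pins fixed, so $A$ is derivable in $w^*$.

Call two atoms over $w^*$ *similar* if they have the same predicate, their arguments are ordered in the same way, and corresponding arguments lie in the same piece and have the same letter. A back-and-forth construction within each dense piece gives an automorphism of $w^*$ taking one atom to the other. Therefore, for each $i$, the atoms derivable with height at most $i$ form a union of similarity classes.

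A class is determined by the predicate and by the piece, letter and rank of each argument. So there are at most $n(sqn)^n\le d(s)$ classes. The sets of derivable atoms increase with $i$, and are constant once two consecutive sets agree. Thus $A$ has a derivation $\Delta^*$ in $w^*$ of height at most $d(s)$. It has at most $s^{d(s)}$ nodes, and mentions at most $N(s)$ points.

**Step 2. Copy back or split.** Call a block *rich* if every word of length $N(s)$ over its letters is a subsequence of it. If all blocks are rich, the points of $\Delta^*$ in each dense piece embed into the corresponding block. Fixing the pins, we obtain a derivation of $A$ in $w$ of height at most $d(s)$, and we stop.

Otherwise choose a block that is not rich, and let $\Gamma$ be its set of letters. Scan it from left to right. Make the current point a pin whenever all letters of $\Gamma$ have been seen since the previous new pin, or since the start of the block. If this produced $N(s)$ pins, the block would contain $N(s)$ successive intervals, each containing all of $\Gamma$, and would be rich. So it produces fewer.

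Each remaining interval omits a letter of $\Gamma$. An interval just before a new pin omits the letter of that pin, and the last interval omits a letter because it produced no pin. Make the non-empty remaining intervals into blocks. This is a *split of rank* $|\Gamma|$. It adds fewer than $2N(s)$ pieces. Replace $s$ by $g(s)$, and return to Step 1.

**Step 3. Bounding the splits.** We show by induction on $j$ that a run of consecutive splits of rank at most $j$, starting with budget $s$, is finite and ends with budget at most $F_{2j+3}(s)$.

For $j=0$ the run is empty. For $j>0$, the run creates no block with $j$ letters, so it contains at most $s$ splits of rank $j$. These divide it into at most $s+1$ runs of lower rank. One such run, followed by at most one further split, takes a budget $x$ to at most

$$g(F_{2j+1}(x))\le F_{2j+1}^{\,2}(x)\le F_{2j+2}(x).$$

The final budget is therefore at most $F_{2j+2}^{\,s+1}(s)=F_{2j+3}(s)$.

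All splits have rank at most $q$. So the procedure stops, with a derivation of height at most $F_3(F_{2q+3}(2n+1))\le F_{2q+4}(2n+1)$. ∎

***Proof of Theorem 1.*** We first turn ***L*** into an order program, its *skeleton*. Replace each delay $T+c\le T'$ with $c\ge2$ by a chain $T<U_1<\dots<U_{c-1}<T'$ with new variables. This is equivalent over the natural numbers.

For each infinite sort, introduce as many placeholder symbols as the largest arity in ***L***. Instantiate the free object variables of each clause in all well-sorted ways, using placeholders, constants of ***L*** and members of finite sorts. Regard a composite predicate with fixed object arguments as a predicate of times. Regard each instantiated condition as a label. Let $\lambda$ be the number of labels.

To keep a prescribed condition, add a marked copy $p^\#$ of each defined predicate and a marked copy $\varphi^\#$ of each label. For every clause, add the following versions with a marked head:

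- for each composite body atom, a version in which that atom is marked;
- for each label atom $\varphi(T)$, a version with the additional atom $\varphi^\#(T)$.

The resulting *marked skeleton* depends only on ***L***.

Now let $\Delta$ be a derivation of $A$. Represent the arguments of $A$ of infinite sort by distinct placeholders. Let $\nu$ map these placeholders to their values, and map the other placeholders to arbitrary objects of their sorts. By elasticity, the head of a clause determines all its free variables of infinite sort. Working down from the root, we can therefore lift $\Delta$ to a tree of skeleton clauses that $\nu$ maps back to $\Delta$.

Attach the label $\varphi$ to time $t$ exactly when $\varphi(t)\nu\in\mathit{cond}(\Delta)$. Attach $\varphi^\#$ to $t$ exactly when $\varphi(t)\nu$ is the prescribed condition. At most one time has marked labels, so there are at most $q=2^\lambda+1$ letters.

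The lifted tree is a derivation in this labelled order. If a condition is prescribed, marking a branch down to one of its occurrences gives a derivation of the marked root atom. Apply Lemma 1, with $n\ge q$ large enough for the marked skeleton. Then erase the marks and the marked label atoms, and apply $\nu$.

The result is a derivation of $A$ whose conditions belong to $\mathit{cond}(\Delta)$. In the marked case it contains the prescribed condition, because a chain of marked atoms can end only at a marked label. Its height is at most $F_m(m)$, where $m=\max(2q+4,\,2n+1)$. The skeleton and $m$ are computable in elementary time. ∎

***Proof of Theorem 2.*** Fix an interpretation. By Theorem 1, a composite atom is true exactly when it has a derivation of height at most $h$ with true conditions. Hence every body is equivalent to the disjunction of its unfoldings of height at most $h$, with the new variables existentially quantified. Making this replacement in each rule, and distributing over the disjunction in its antecedent, gives $\boldsymbol R_h$. So the models agree.

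A support for an action in $\boldsymbol R_h$ is a support in ***R*** whose derivations have height at most $h$. Conversely, take a support for $\alpha$ in ***R***. Shorten each of its derivations by Theorem 1, prescribing $\alpha$ in those that contain it. Both expansions can only shrink, so requirements 1 and 2 remain true. The action $\alpha$ is kept, so requirement 3 remains true. Thus the supported actions agree as well. ∎

***Proof of Theorem 3.*** Follow the proof of Theorem 1, but replace Lemma 1 by the following argument. In the marked skeleton, take a derivation of the required atom with the fewest nodes. All times in a subderivation of $p(x,y)$ lie in $[x,y]$.

Suppose that $p(x',y')$ occurs strictly below $p(x,y)$ on a branch. Suppose also that $x,x'$ have the same letter, that $y,y'$ have the same letter, and that $x=y$ exactly when $x'=y'$. Map $x'$ to $x$ and $y'$ to $y$, and fix all points strictly between $x'$ and $y'$. Since $x\le x'\le y'\le y$, this is an embedding. It turns the lower subderivation into a smaller derivation of $p(x,y)$, which is a contradiction.

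The height is therefore at most $2nq^2$, which is elementary in the size of ***L***. ∎

The lower bounds use Lemmas 2, 3 and 4. For the program $\boldsymbol L_k$, a *$j$-segment* is a pair $(x,y)$ for which $\mathit{seg}_j(x,y)$ is true. By (1) and (7), it has $x<y$. Two segments *overlap* if each starts strictly before the other ends. A *path of length $r$* is a sequence of $r$ 0-segments, each starting where the previous one ends.

***Lemma 2.*** Consider a labelling of the natural numbers, or of a finite order, in which *over* is false. Then *first* holds of at most one point, and $\mathit{seg}_0$ is a partial function. If *done* is true, then $b$ occurs exactly three times, and a path of length $F_k(1)$ joins its first and last occurrences.

***Proof.*** By (2), $b$ occurs at most three times. If it occurs fewer times, nothing is derivable. So let its occurrences be $u<u'<v$. Then *first* holds only of $u$, and the $k$-segments are $(u,u')$ and $(u',v)$.

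We prove the following statements together, for $1\le j\le k$, by induction on $i$. They concern atoms derivable with height at most $i$, and the segment $(x,y)$ in each is also derivable with height at most $i$.

- **(L)** If $\mathit{left}_j(p,z)$, there are a $j$-segment $(x,y)$ with $x\le z<y$ and a path of some length $r$ from $u$ to $p$. The action $a_j$ occurs at least $r$ times in $(x,z]$, and $z$ is $x$ or an occurrence of $a_j$.
- **(R)** If $\mathit{right}_j(p,z)$, there are a $j$-segment $(x,y)$ with $x<z\le y$ and a path of some length $s$ from $p$ to $x$. The action $a_j$ occurs at least $s$ times in $[z,y)$, and $z$ is $y$ or an occurrence of $a_j$.
- **(S)** If $\mathit{seg}_{j-1}(z,z')$, there are a $j$-segment $(x,y)$ and a path of some length $n$ from $u$ to $x$. The action $a_j$ occurs exactly $n$ times strictly between $x$ and $y$. The points $z,z'$ are consecutive in the set consisting of these occurrences and $x,y$.

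Statement (S) implies that distinct $j$-segments of height at most $i$ do not overlap. This follows by downward induction on $j$, since the $(j-1)$-segments are gaps in subdivisions of non-overlapping $j$-segments.

For $i=0$ there is nothing to prove. For height $i+1$, consider the clause at the root. Clauses (3) and (5) give (L) and (R), with paths of length zero. In (4), (6) and (7), non-overlap shows that the segments supplied by (L) and (R) for the body atoms are the segment named in the clause. Clauses (4) and (6) then add one step to the path and one occurrence of $a_j$, preserving (L) and (R).

For (7), joining the two paths gives a path $u=p_0,\dots,p_n=x$, where $n=r+s$. There are at least $r$ occurrences of $a_j$ in $(x,z]$, and at least $s$ in $[z',y)$.

Suppose that there were $n+1$ occurrences $z_1<\dots<z_{n+1}$ strictly between $x$ and $y$. Put $z_0=x$. Clauses (3) and (4) would derive $\mathit{left}_j(p_e,z_e)$ for $e=0,\dots,n$. Clause (8), with $W=z_{n+1}$, would then derive *over*. So there are exactly $n$ occurrences, and none lies strictly between $z$ and $z'$. This proves (S) and completes the induction.

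Distinct 0-segments do not overlap, so $\mathit{seg}_0$ is a partial function.

Now suppose that *done* is true. Then a path runs from $u$ to $v$. All segments lie in $[u,v]$, so by non-overlap this path contains every 0-segment. Let $\rho(t)$ be the number of steps from $u$ to a point $t$ of the path. By (S), the $j$-segments tile $[u,v]$ for every $j$, and each tiling refines the one at the next higher level.

Also by (S), a $j$-segment $(x,y)$ with $j\ge1$ consists of exactly $\rho(x)+1$ segments of level $j-1$. Induction on $j$ gives $\rho(y)=F_j(\rho(x))$. Therefore $\rho(u')=F_k(0)=1$ and $\rho(v)=F_k(1)$. ∎

***Lemma 3.*** There is a history $H_k$, with finitely many actions, in which *done* is true and *over* is false. Every derivation of *done* with conditions true in $H_k$ contains all the actions of $H_k$.

***Proof.*** Let $N=F_k(1)$. We use the times $0,\dots,N$, and shift them by one at the end so that events start at time 1. The clauses depend only on order, so the shift is harmless.

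Put $b$ at $0$, $1$ and $N$. The *intended* $k$-segments are $(0,1)$ and $(1,N)$. Given an intended $j$-segment $(x,F_j(x))$ with $j\ge1$, put

$$z_e=F_{j-1}^{\,e}(x)\qquad(0\le e\le x+1).$$

Place $a_j$ at $z_1,\dots,z_x$, and make each $(z_e,z_{e+1})$ an intended $(j-1)$-segment. The intended 0-segments are the pairs $(t,t+1)$ with $t<N$. Each time in $[0,N]$ carries exactly one action.

**The atom *over* is false.** Consider the set consisting of $\mathit{first}(0)$, *done*, the atoms $\mathit{path}(t)$ for $t\le N$, the atoms for the intended segments, and, for each intended $j$-segment as above,

$$\mathit{left}_j(r,z_e)\ \text{ for }0\le r\le e\le x,\qquad \mathit{right}_j(r,z_e)\ \text{ for }1\le e\le r+1\le x+1.$$

This set is closed under the clauses. For (1), (2), (3), (5) and (9) this is immediate. In the other clauses, the constraints force the *left* and *right* atoms to belong to the named segment.

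- Clause (4) increases $r$ by one and $e$ by at least one, keeping $e\le x$.
- Clause (6) decreases $r$ by one and $e$ by at least one, keeping $e\ge1$.
- In (7), with $Z=z_e$ and $Z'=z_{e'}$, we have $r\le e<e'\le r+1$. So the head is an intended segment.
- In (8), $r=x$ forces $e=x$, and $a_j$ does not occur strictly between $z_x$ and $z_{x+1}$.

Every true atom therefore belongs to this set, and *over* does not.

**The atom *done* is true.** We show by induction on $j$ that, if an intended $j$-segment $(x,y)$ is derivable and $\mathit{seg}_0(t,t+1)$ is derivable for all $t<x$, then $\mathit{seg}_0(t,t+1)$ is derivable for all $t<y$.

This is trivial for $j=0$. For $j\ge1$, clauses (3) and (4) derive $\mathit{left}_j(e,z_e)$ for $e=0,\dots,x$. Clauses (5) and (6) derive $\mathit{right}_j(e,z_{e+1})$ for $e=x,\dots,0$. Clause (7) then derives all the intended subsegments, and the induction hypothesis applies to them from left to right. Applying this to the two $k$-segments gives a path from $0$ to $N$.

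**All actions are used.** The only true $\mathit{seg}_0$ atoms are the intended ones, so a derivation of *done* with true conditions contains all of them. By induction on derivations, each argument of a *first*, *seg*, *left* or *right* atom is the timestamp of a condition in its derivation. Thus every time in $[0,N]$ is the timestamp of a condition, which must be the unique action at that time. ∎

The next lemma is the usual encoding of a computation in Datalog (Dantsin et al. 2001). Machines are deterministic, have one tape that is infinite to the right, and accept with the head on the leftmost cell.

***Lemma 4.*** From a machine and an input one can construct elastic clauses, of arity at most two, defining an atom *accept* from *first* and $\mathit{seg}_0$, with the following property. Suppose that *first* holds of at most one point, and that $\mathit{seg}_0$ is a partial function taking each point to a later point. Then *accept* is true only if the machine accepts. It is true if the machine accepts within $t$ steps and a path of length $t$ starts at a point satisfying *first*.

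***Proof.*** Write configurations as rows of symbols, with the state attached to the scanned cell. The next symbol in a cell is a function $\delta$ of the symbols in that cell and its two neighbours. For the leftmost cell it is a function $\delta_0$ of two symbols. Let the initial row be $\gamma_0\gamma_1\cdots\gamma_l\gamma_l\cdots$, where $\gamma_l$ is blank. Use the following clauses, for $0\le e\le l$ and all symbols $\alpha,\beta,\gamma$:

$$\begin{aligned}
\mathit{pos}_0(X)&\leftarrow\mathit{first}(X)\\
\mathit{pos}_{\min(e+1,l)}(Y)&\leftarrow\mathit{pos}_e(X)\land\mathit{seg}_0(X,Y)\\
\mathit{cell}_{\gamma_e}(T,X)&\leftarrow\mathit{first}(T)\land\mathit{pos}_e(X)\\
\mathit{cell}_{\delta(\alpha,\beta,\gamma)}(T',Y)&\leftarrow\mathit{seg}_0(T,T')\land\mathit{seg}_0(X,Y)\land\mathit{seg}_0(Y,Z)\\
&\qquad\land\mathit{cell}_\alpha(T,X)\land\mathit{cell}_\beta(T,Y)\land\mathit{cell}_\gamma(T,Z)\\
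\mathit{cell}_{\delta_0(\beta,\gamma)}(T',Y)&\leftarrow\mathit{seg}_0(T,T')\land\mathit{first}(Y)\land\mathit{seg}_0(Y,Z)\\
&\qquad\land\mathit{cell}_\beta(T,Y)\land\mathit{cell}_\gamma(T,Z)
\end{aligned}$$

Add $\mathit{accept}\leftarrow\mathit{cell}_\gamma(T,X)$ for each $\gamma$ containing the accepting state.

Let $p_0<p_1<\cdots$ be the path starting at *first*. By induction on derivations, every true *cell* atom has the form $\mathit{cell}_\gamma(p_t,p_x)$, where $\gamma$ is the content of cell $x$ after $t$ steps. By induction on $t$, this atom is derivable whenever $p_{t+x}$ exists. Both claims follow. ∎

The upper bound in Theorem 4 uses a classical result (Büchi and Landweber 1969; Thomas 1997). A monadic second-order sentence about infinite words over a finite alphabet can be translated into an equivalent Büchi automaton. In the game in which two players alternately choose letters, with the sentence as winning condition, the winner can be determined and a finite-state winning strategy computed. These constructions take primitive recursive time.

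***Proof of Theorem 4.* Upper bound.** An interpretation of a finite flat framework is an infinite word over a finite alphabet, recording the state and events at each time. Expand all object quantifiers into finite conjunctions and disjunctions. Conditions become properties of single positions, and difference constraints are first-order definable from $<$.

The initial state, state transitions, preconditions and rules are then first-order properties of the word. So is the requirement that every action be supported, because it quantifies over finitely many rules and object instances, and over a bounded number of times. The states are determined by the events, and can be existentially quantified in monadic second-order logic.

Both versions of the task are therefore games of the kind just described. They can be solved in primitive recursive time.

For a finite elastic framework, first apply Theorem 2. The size of $\boldsymbol R_h$ is elementary in $h$ and the input size. Enlarging $m$ so that it exceeds the input size, the total time is a fixed primitive recursive function of $F_m(m)$. For all sufficiently large $m$, this is at most $F_m(F_m(m))\le F_\omega(m)$. Since $m$ is elementary in the input size, both problems belong to **Ackermann**.

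**Lower bound.** Take a language in **Ackermann**. It is decided by a machine of the above kind in time $F_\omega(p(n))$, for some primitive recursive $p$. Given an input of length $n$, put $k=p(n)+2$. Then

$$F_k(1)=F_{k-1}(F_{k-1}(1))\ge F_{k-1}(k-2)=F_\omega(p(n)).$$

Combine $\boldsymbol L_k$ with the clauses of Lemma 4, an empty causal theory, and the rules

$$\mathit{true}\to\mathit{done}\land\mathit{accept},\qquad\mathit{over}\to\mathit{false}.$$

If this framework has a model, then the machine accepts, by Lemmas 2 and 4.

Conversely, suppose that the machine accepts. In $H_k$, *done* is true and *over* is false, so Lemma 2 gives a path of length $F_k(1)$. By Lemma 4, *accept* is true, and $H_k$ is a model. By Lemma 3, the consequent of the first rule has an expansion that is true and contains every action. Each action is therefore supported, taking $u$ to be its timestamp, and the model is reactive.

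There are no external events. So acceptance, solvability and reactive solvability are equivalent. The reduction is primitive recursive. ∎

**Remark.** The clauses in Figure 2 refer to times outside the interval between their head arguments. One can instead make every composite event span all its parts, provided that it may carry reference times. Give every composite atom two further arguments $T_1,T_2$. Add to every clause body $b(T_1)\land b(T_2)$, with constraints placing all its times in $[T_1,T_2]$. With fewer than three occurrences of $b$, nothing is derivable. With more, an *over* atom is derivable. With exactly three, all the original derivations already lie between the first and the last. So the models are unchanged, and the lower bounds hold for composite events with a start, an end and two reference times.

***Proof of Theorem 5.*** Let $K_k$ consist of $\boldsymbol L_k$ and the rules $\mathit{true}\to\mathit{done}$ and $\mathit{over}\to\mathit{false}$. It has a model by Lemma 3. By Lemma 2, every model has exactly three occurrences of $b$, the last of them after time $F_k(1)$.

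Let $m_k$ be the size of $K'_k$. As in the proof of Theorem 4, its models are accepted by a Büchi automaton with at most $f(m_k)$ states, where $f$ is a fixed increasing primitive recursive function. This automaton accepts some word, and hence accepts one that is periodic after at most $f(m_k)$ positions.

The periodic part contains no $b$, because $b$ occurs only three times. Thus, for $k\ge2$,

$$f(m_k)\ge F_k(1)\ge F_\omega(k-2).$$

A primitive recursive bound on $m_k$ would give one on $F_\omega$, which is impossible. ∎

***Proof of Theorem 6.*** With the deadline available, define

$$\mathit{seg}_0(T,T')\leftarrow T+c\le T'\land T'\le T+c.$$

Add $\mathit{first}(T)\leftarrow b(T)$, the clause $\mathit{over}\leftarrow b(T)\land b(T')\land T<T'$, and the clauses of Lemma 4. Take the rules $\mathit{true}\to\mathit{accept}$ and $\mathit{over}\to\mathit{false}$. Paths are now unbounded. By Lemma 4, a model exists exactly when the machine accepts, so solvability is undecidable.

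For the second claim, use actions $a,b,e$, the same definition of $\mathit{seg}_0$, and the clauses

$$\begin{aligned}
p(T,T')&\leftarrow a(T)\land\mathit{seg}_0(T,T')\land b(T')\\
p(T,T')&\leftarrow a(T)\land\mathit{seg}_0(T,U)\land p(U,U')\land\mathit{seg}_0(U',T')\land b(T').
\end{aligned}$$

Take the rule $\mathit{true}\to e(T)\land p(T,T')\land e(T')$.

Consider the histories consisting of $i\ge1$ occurrences of $a$ followed by $j\ge1$ occurrences of $b$, spaced $c$ apart from time 1, with $e$ accompanying only the first and last occurrences. They form an $\omega$-regular set. The models among them are those with $i=j$, and these do not form an $\omega$-regular set. The models of a finite flat framework are $\omega$-regular, and $\omega$-regular sets are closed under intersection. So no finite flat framework has the same models. ∎

***Proof of Theorem 7.*** Suppose that the first goal is true and the second is false in some finite labelled order. With $\lambda$ labels there are at most $q=2^\lambda$ letters. Choose $n\ge q$ as in Lemma 1. The first goal has a derivation of height at most $h=F_{2q+4}(2n+1)$, which mentions at most $n^{h+1}$ points.

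Restrict the order to these points, keeping one point if there are none. The first goal remains true. The second remains false, since a derivation in a suborder is also a derivation in the whole order. It therefore suffices to evaluate both programs on all labelled orders with at most $n^{h+1}$ points. This puts containment in **Ackermann**.

For hardness, use the program from the lower bound of Theorem 4 twice, first with the goal *accept* and then with the goal *over*. It is an order program of arity at most two. By Lemmas 2, 3 and 4, some finite labelled order makes *accept* true and *over* false exactly when the machine accepts. Since **Ackermann** is closed under complement, containment is Ackermann-hard. ∎
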